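# Improving the spectral guarantee for the least eigenvalue of the symmetric Pareto eigenvalue complementarity problem is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the symmetric Pareto Eigenvalue Complementarity Problem (EiCP), the positive or the negative part of a lowest eigenvector is an initial value whose Rayleigh quotient is at most the midpoint of the spectrum. We prove that, unless P = NP, no polynomial-time method improves this worst-case guarantee by a fixed fraction of the spectral range. For every fixed $\varepsilon>0$ it is NP-hard to tell whether a symmetric matrix of spectral norm at most one has a Pareto eigenvalue at most $-1+\varepsilon$ or only positive Pareto eigenvalues. Hence the approximation threshold of non-negative principal component analysis is $1/2$. For the generalized problem (GEiCP) with a positive definite matrix $B$ of condition number at most $\kappa$, the threshold is $1/(1+\kappa)$. The construction also gives unconditional lower bounds for Parrilo's semidefinite hierarchy.

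*Keywords:* Pareto eigenvalue complementarity problem; descent algorithm; copositive matrix; non-negative principal component analysis; hardness of approximation

*MSC 2020:* 90C33, 90C26, 68Q17, 65K10

## 1. Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, the symmetric Pareto EiCP [14], [16] asks for a scalar $\lambda$ and a vector $x\ne0$ with

$$x\ge0,\qquad Ax-\lambda x\ge0,\qquad \langle x,Ax-\lambda x\rangle=0. \tag{1.1}$$

Its solutions are the stationary points of the Rayleigh quotient $\lambda(x)=x^\top Ax/x^\top x$ on the non-negative cone. The least Pareto eigenvalue is therefore

$$\lambda_*(A)=\min_{x\ge0,\ x\ne0}\lambda(x). \tag{1.2}$$

The matrix $A$ is strictly copositive exactly when $\lambda_*(A)>0$. If $-A$ is positive semidefinite, (1.2) is non-negative principal component analysis (PCA).

Zou and Lei [17] compute solutions of (1.1) by descent methods based on the Fischer–Burmeister function and exact line search. Such a method finds some Pareto eigenvalue, and there may be exponentially many. They close by asking whether special initial values can steer the iteration to the least eigenvalue, to the largest one, or to prescribed ones. Exact minimization is NP-hard [12], so the substance of the question is how far an efficient choice of initial values can go.

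One choice is well known. Let $\alpha_1\le\dots\le\alpha_n$ be the ordinary eigenvalues of $A$. Splitting an eigenvector for $\alpha_1$ into its positive and negative parts gives $x^0\ge0$ with

$$\lambda(x^0)\le(\alpha_1+\alpha_n)/2. \tag{1.3}$$

For non-negative PCA this is the approximation ratio $1/2$; compare [2]. Gaussian matrices allow much more, since Montanari and Richard [11] approach the optimum by message passing.

To our knowledge, no matching hardness result was known. The reductions in [5], [12] give no gap that is a constant fraction of $\|A\|$. Bassirian, Fefferman and Marwaha [4], building on Jeronimo and Wu [10], obtain an unspecified constant gap in the language of quantum proofs with non-negative amplitudes. Bandeira, Kunisky and Wein [3] show that a semidefinite relaxation is asymptotically no better than $\alpha_1$ on Gaussian matrices. They extend this to all efficient certificates under a conjecture on the spiked Wishart model.

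We show that (1.3) is the exact limit. For matrices with $\|A\|\le1$ and any fixed $\varepsilon>0$, it is NP-hard to distinguish

$$\lambda_*(A)\le-1+\varepsilon\qquad\text{from}\qquad\lambda_*(A)>0 .$$

In the first case the spectral initial value reaches $\varepsilon/2$. Unless P = NP, no polynomial-time method can always reach $0$, although the optimum is almost $-1$. We also determine the threshold for the GEiCP, and show that the largest and prescribed eigenvalues admit no nontrivial guarantee.

Three ideas are borrowed. The multiplicativity of a relaxed game value over non-negative vectors is due to Dinur and Steurer [6]. Guruswami, Raghavendra, Saket and Wu [9] use linear forms in independent random variables, with the central limit theorem, in NP-hardness reductions. A centred sparse Bernoulli vector serves as an almost non-negative vector in [3]. The step that joins them is Lemma 2.4. We mix the matrix of a game with the identity, take a tensor power and apply a resolvent. This moves the vector of a satisfying assignment to the very end of the spectrum, while the soundness estimate survives.

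Section 2 treats the symmetric Pareto EiCP and contains the main theorem. Section 3 treats the GEiCP. Section 4 gives examples, including test problems for semidefinite relaxations, and Section 5 concludes.

## 2. The symmetric Pareto EiCP

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $e$ for a vector of ones. The vectors $v_+=\max(v,0)$, $v_-=(-v)_+$ and $|v|=v_++v_-$ are formed componentwise. Input matrices have rational entries.

We begin with the standard positive result.

**Lemma 2.1.** *Let $C\succeq0$ and $v\ne0$. Then some nonzero $x\in\{v_+,v_-\}$ satisfies*

$$\frac{x^\top Cx}{\|x\|^2}\ge\frac12\,\frac{v^\top Cv}{\|v\|^2}.$$

*Proof.* We have $v^\top Cv\le v^\top Cv+|v|^\top C|v|=2(v_+^\top Cv_++v_-^\top Cv_-)$ and $\|v\|^2=\|v_+\|^2+\|v_-\|^2$. □

Taking $C=\alpha_nI-A$ gives (1.3). A descent method started at $x^0$ keeps this bound at every iterate.

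For the lower bound we use the PCP theorem. A *formula* is a conjunction of $m$ clauses, each a disjunction of three literals on distinct variables.

**Lemma 2.2** ([1]). *There is a rational $c\in(0,1/9]$ such that it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least $cm$ clauses.*

Formulas of the second kind are called *far*. Fix the constants

$$\gamma=c^2/192,\qquad \tau=\gamma/48,\qquad \eta=\tau\gamma/4=12\tau^2 .$$

Index the coordinates of $u\in\mathbb R^{7m}$ by pairs $(j,l)$, where $j$ is a clause and $l$ is one of the seven assignments of its variables that satisfy it. Let a variable $y$ occur in $d_y\ge1$ clauses, so that $\sum_yd_y=3m$. For $t\in\{0,1\}$ put

$$s_j=\sum_lu_{jl},\qquad s_j^{y,t}=\sum_{l:\ l(y)=t}u_{jl},\qquad z_{y,t}=\frac1{d_y}\sum_{j\ni y}s_j^{y,t}.$$

Let $S$ be the matrix with $Su=(s_j)_j$. Define symmetric matrices $G_1,G_2$ by

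$$u^\top G_1u=\sum_y\frac{d_y}{3}\,(z_{y,0}^2+z_{y,1}^2),\qquad u^\top G_2u=\frac1m\Big(\sum_js_j\Big)^2 .$$

The first form rewards consistency between clauses. The second rewards equal weights on all clauses, like the density test in [4]. Set

$$G=\tfrac12(G_1+G_2),\qquad M=(1-\tau)I+\tau G,\qquad \widehat M=I-\tau(G-I)+2\tau^2(5G+I). \tag{2.1}$$

**Lemma 2.3.** *The following statements hold.*

(a) *$M\succ0$, $M^{-1}\preceq\widehat M$, and $M=E^\top E$ for some entrywise non-negative matrix $E$.*

(b) *If the formula is satisfiable, there is a vector $u$ with $u^\top M^{-1}u\le1+\eta$ that has exactly one nonzero entry for each clause, equal to $m^{-1/2}$.*

(c) *If the formula is far, then $u^\top Mu\le(1-4\eta)\|Su\|^2$ for all $u\ge0$.*

*Proof.* (a) The form $u^\top Mu$ is a sum of squares of linear forms with non-negative coefficients. This gives $E$. Since $s_j^{y,t}$ has at most four terms,

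$$u^\top G_1u\le\frac13\sum_j\sum_{y\in j}\sum_t(s_j^{y,t})^2\le4\|u\|^2 .$$

Also $u^\top G_2u\le7\|u\|^2$. Thus $0\preceq G\preceq7I$ and $M\succeq I/2$. With $Y=\tau(G-I)$ we have $M=I+Y$ and

$$M^{-1}=I-Y+YM^{-1}Y\preceq I-Y+2Y^2 .$$

Finally, $G^2\preceq7G$ gives $Y^2\preceq\tau^2(5G+I)$.

(b) Fix a satisfying assignment. Put $u_{jl}=m^{-1/2}$ if $l$ is its restriction to clause $j$, and $u_{jl}=0$ otherwise. Then $u^\top u=u^\top G_1u=u^\top G_2u=1$, so $u^\top\widehat Mu=1+12\tau^2=1+\eta$.

(c) We may assume $u\ge0$ and $\sum_js_j^2=1$. Then $u^\top G_2u\le1$. Choose an assignment $\xi$ with $z_{y,\xi(y)}=\max(z_{y,0},z_{y,1})$ for each $y$. Let $W$ be the set of clauses that it violates, and put $q=\sum_{j\in W}s_j^2$. By the choice of $\xi$ and by convexity,

$$z_{y,0}^2+z_{y,1}^2\le(z_{y,0}+z_{y,1})\,z_{y,\xi(y)}\le\frac1{2d_y}\sum_{j\ni y}\Big(s_j^2+\big(s_j^{y,\xi(y)}\big)^2\Big).$$

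We always have $0\le s_j^{y,\xi(y)}\le s_j$. If $j\in W$, each $l$ disagrees with $\xi$ on some variable of $j$, so $\sum_{y\in j}s_j^{y,\xi(y)}\le2s_j$. Summation yields

$$u^\top G_1u\le\tfrac12+\tfrac12\big(1-\tfrac q3\big)=1-\tfrac q6 .$$

If $q\ge c^2/16$, it follows that $u^\top Gu\le1-\gamma$. If $q<c^2/16$, then $|W|\ge cm$ and the Cauchy–Schwarz inequality give

$$m^{-1/2}\sum_js_j\le\sqrt q+\sqrt{1-c}\le1-c/4 .$$

Hence $u^\top G_2u\le1-c/4$, and again $u^\top Gu\le1-\gamma$. Since $\|u\|\le\|Su\|=1$, we obtain $u^\top Mu\le1-\tau\gamma$. □

We now pass to the $k$th tensor power. Its coordinates are indexed by $((j_1,l_1),\dots,(j_k,l_k))$. The coordinates with the same $(j_1,\dots,j_k)$ form a *block*, so there are $m^k$ blocks of size $L=7^k$. A vector is called *thin* if it has at most one nonzero entry in each block. Define

$$H=\big(I+\theta\,(M^{-1})^{\otimes k}\big)^{-1},\qquad\theta=(1-2\eta)^k,\qquad\delta=(1-\eta)^k. \tag{2.2}$$

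**Lemma 2.4.** *We have $0\prec H\preceq I$, and the following statements hold.*

(a) *If the formula is satisfiable and $u$ is as in Lemma 2.3 (b), then $(u^{\otimes k})^\top H^{-1}u^{\otimes k}\le1+\delta$.*

(b) *If the formula is far, then $v^\top Hv\le\delta\|v\|^2$ for every thin vector $v$.*

*Proof.* The first assertion is clear from (2.2).

(a) The left side equals $1+\theta(u^\top M^{-1}u)^k$, and $(1-2\eta)(1+\eta)\le1-\eta$.

(b) We follow the tensorization argument of [6]. For $1\le i\le k$, the tensor $(E^{\otimes(i-1)}\otimes I\otimes S^{\otimes(k-i)})|v|$ is non-negative. Fix all its indices except the $i$th, apply Lemma 2.3 (c), and sum over the fixed indices. This gives

$$\big\|(E^{\otimes i}\otimes S^{\otimes(k-i)})|v|\big\|^2\le(1-4\eta)\big\|(E^{\otimes(i-1)}\otimes S^{\otimes(k-i+1)})|v|\big\|^2 .$$

The matrix $S^{\otimes k}$ sums the entries of each block, so $\|S^{\otimes k}|v|\|=\|v\|$ for thin $v$. As $E$ is entrywise non-negative,

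$$v^\top M^{\otimes k}v\le\big\|E^{\otimes k}|v|\big\|^2\le(1-4\eta)^k\|v\|^2 .$$

By (2.2), $H\preceq\theta^{-1}M^{\otimes k}$. It remains to note that $(1-4\eta)/(1-2\eta)\le1-\eta$. □

Part (b) makes no assumption on how the norm of $v$ is distributed among the blocks. This matters because the Rayleigh quotient gives us no control over that distribution.

Next we construct a map that sends coordinate vectors to almost non-negative vectors, and vectors without a large coordinate to vectors whose positive and negative parts have almost equal norms. Let $Q\ge3$ be an integer. Define $\chi$ on $\{1,\dots,Q\}$ by

$$\chi(1)=\sqrt{Q-1},\qquad\chi(i)=-1/\sqrt{Q-1}\quad(i\ne1).$$

Under the uniform distribution, $\chi$ has mean zero and variance one. For $a\in\mathbb R^L$ and $\omega$ uniform on $\{1,\dots,Q\}^L$, put $f_a(\omega)=\sum_la_l\chi(\omega_l)$.

**Lemma 2.5.** *If $a$ is a coordinate unit vector, then $\mathbb E(f_a)_+^2=1-1/Q$. For every $a\in\mathbb R^L$,*

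$$\mathbb E(f_a)_+^2\le\tfrac12\|a\|^2+\tfrac13\,Q^{1/3}\|a\|_\infty^{2/3}\|a\|^{4/3}. \tag{2.3}$$

*Proof.* The first claim is immediate. For the second we use Lindeberg's replacement argument. Let $\varphi(t)=t|t|$, and let $\varphi_\varrho(t)$ be the mean of $\varphi$ over $[t-\varrho,t+\varrho]$. Then $\varphi_\varrho$ is odd and $|\varphi_\varrho-\varphi|\le\varrho^2/3$. Its second derivative $(|t+\varrho|-|t-\varrho|)/\varrho$ has Lipschitz constant $2/\varrho$.

Replace the terms $a_l\chi(\omega_l)$ by their negatives, one at a time. The first two moments do not change, so Taylor's formula gives

$$2\,|\mathbb E\varphi_\varrho(f_a)|=|\mathbb E\varphi_\varrho(f_a)-\mathbb E\varphi_\varrho(-f_a)|\le\frac{2\Lambda}{3\varrho},\qquad\Lambda=\sum_l|a_l|^3\,\mathbb E|\chi|^3 .$$

For $a\ne0$ take $\varrho=\Lambda^{1/3}$ to get $|\mathbb E\varphi(f_a)|\le\frac23\Lambda^{2/3}$. Now (2.3) follows from $t_+^2=(t^2+\varphi(t))/2$ and $\Lambda\le\sqrt Q\,\|a\|_\infty\|a\|^2$. □

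To a list $\omega^1,\dots,\omega^T\in\{1,\dots,Q\}^L$ we associate the $T\times L$ matrix $\Phi$ with entries $\Phi_{il}=T^{-1/2}\chi(\omega^i_l)$. The list is *admissible* if

$$\big|\,\|(\Phi a)_+\|^2-\mathbb E(f_a)_+^2\,\big|\le\|a\|^2/Q\qquad\text{for all }a\in\mathbb R^L. \tag{2.4}$$

The complete list of all $Q^L$ points is admissible, with no error. Applying (2.4) to $a$ and $-a$ shows that $\|\Phi\|^2\le1+2/Q$. The reduction is now as follows.

---

**Framework 1.** The reduction to the symmetric Pareto EiCP

*Input:* a formula with $m$ clauses and an integer $Q\ge3$.

*Step 1.* Take the least $k$ with $\delta=(1-\eta)^k\le Q^{-4}$, and form $H$ by (2.1) and (2.2).

*Step 2.* Choose an admissible list. Let $\Psi$ be the block diagonal matrix that applies $\Phi$ to each of the $m^k$ blocks.

*Step 3.* Set $C=\Psi H\Psi^\top$.

*Output:* the matrix $A=I-\big(\frac12+\frac2Q\big)^{-1}C$ of order $n=m^kT$.

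---

The matrix $\Phi$ is $(T(Q-1))^{-1/2}$ times an integer matrix, so $A$ is rational.

**Lemma 2.6.** *The output of Framework 1 satisfies $\|A\|\le1$. If the formula is satisfiable, then $\lambda_*(A)\le-1+14/Q$. If it is far, then $\lambda_*(A)>0$.*

*Proof.* From $0\preceq C\preceq(1+2/Q)I$ we get $-I\preceq A\preceq I$.

*Part 1.* Let the formula be satisfiable and put $v=u^{\otimes k}$. Each block of $v$ is $m^{-k/2}$ times a coordinate unit vector. By Lemma 2.5 and (2.4), $\|(\Psi v)_+\|^2\ge1-2/Q$. Put $x=(\Psi v)_+/\|(\Psi v)_+\|$ and $w=\Psi^\top x$. The Cauchy–Schwarz inequality and Lemma 2.4 (a) give

$$1-\tfrac2Q\le(w^\top v)^2\le(w^\top Hw)(v^\top H^{-1}v)\le(1+\delta)\,x^\top Cx .$$

Hence $x^\top Cx\ge1-3/Q$, and

$$\lambda(x)\le1-2\,\frac{1-3/Q}{1+4/Q}\le-1+\frac{14}Q. \tag{2.5}$$

*Part 2.* Let the formula be far, and let $x\ge0$ be a unit vector. Put

$$w=\Psi^\top x,\qquad h=Hw,\qquad\nu=x^\top Cx=w^\top Hw .$$

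Since $H^2\preceq H$, we have $\|h\|^2\le\nu$. Denote the blocks of $h$ by $h_{\mathbf j}$. Let $v$ be the thin vector that keeps one entry of largest modulus from each of them. By Lemma 2.4 (b),

$$\|v\|^2=v^\top Hw\le(v^\top Hv)^{1/2}\nu^{1/2}\le\|v\|\sqrt{\delta\nu}.$$

Thus $\sum_{\mathbf j}\|h_{\mathbf j}\|_\infty^2=\|v\|^2\le\delta\nu$.

Because $x\ge0$, we have $\nu=x^\top\Psi h\le\|(\Psi h)_+\|$. Apply (2.3) and (2.4) to each block, and then use Hölder's inequality:

$$\begin{aligned}\nu^2&\le\Big(\frac12+\frac1Q\Big)\|h\|^2+\frac{Q^{1/3}}3\Big(\sum_{\mathbf j}\|h_{\mathbf j}\|_\infty^2\Big)^{1/3}\|h\|^{4/3}\\&\le\Big(\frac12+\frac1Q+\frac{(Q\delta)^{1/3}}3\Big)\nu\le\Big(\frac12+\frac4{3Q}\Big)\nu .\end{aligned}$$

Therefore $\nu<\frac12+\frac2Q$, that is, $\lambda(x)>0$. □

We can now state the main result.

**Theorem 2.1.** *Fix $\varepsilon\in(0,1)$. For rational symmetric matrices with $\|A\|\le1$, it is NP-hard to distinguish between the following cases:*

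(1) *$A$ has a Pareto eigenvalue $\lambda\le-1+\varepsilon$;*

(2) *all Pareto eigenvalues of $A$ are positive, that is, $A$ is strictly copositive.*

*Proof.* Apply Framework 1 with $Q=\lceil14/\varepsilon\rceil$ and the complete list. Then $k$, $L$ and $T$ are constants. The matrix $A$ is obtained by a fixed number of sums, products, Kronecker products and inversions of rational matrices of polynomial size. It is therefore computable in polynomial time, and Lemmas 2.2 and 2.6 apply. □

**Corollary 2.1.** *Assume* P ≠ NP *and fix $\varepsilon\in(0,1/2)$.*

(a) *No polynomial-time algorithm finds a nonzero $x\ge0$ with $\lambda(x)\le0$ for every $A$ with $\|A\|\le1$ and $\lambda_*(A)\le-1+\varepsilon$.*

(b) *No polynomial-time algorithm approximates $\max\{x^\top Cx: x\ge0,\ \|x\|=1\}$ within the ratio $\frac12+\varepsilon$ for all $C\succeq0$.*

*Proof.* A vector as in (a) can be checked, and it excludes case (2). For (b) take $C=(I-A)/2$. The maximum is at least $1-\varepsilon/2$ in case (1) and less than $1/2$ in case (2), and $(\frac12+\varepsilon)(1-\frac\varepsilon2)>\frac12$. □

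Part (a) covers every procedure that generates initial values, runs descent methods from them and restarts adaptively, as long as its total running time is polynomial. By Lemma 2.1, the ratio $1/2$ in (b) is attained up to the accuracy of one eigenvector computation.

Under a stronger assumption, $\varepsilon$ may decrease almost polynomially with $n$.

**Theorem 2.2.** *Fix $\beta\in(0,1)$. Unless every problem in* NP *has a bounded-error randomized algorithm with quasi-polynomial running time, no polynomial-time algorithm distinguishes the cases of Theorem 2.1 for $\varepsilon=2^{-(\log_2n)^\beta}$.*

*Proof.* We first show that a short random list is admissible. On the unit sphere of $\mathbb R^L$, the function $a\mapsto(f_a(\omega))_+^2$ takes values in $[0,LQ]$ and has Lipschitz constant $2LQ$. Take a net of radius $1/(8LQ^2)$ with at most $(24LQ^2)^L$ points. An error of at most $1/(2Q)$ on the net implies (2.4).

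For $T$ independent uniform samples, Hoeffding's inequality bounds the probability of a larger error at one point by $2\exp(-T/(2L^2Q^4))$. So the list is admissible with probability at least $0.9$ when

$$T=\big\lceil2L^2Q^4\big(L\ln(24LQ^2)+3\big)\big\rceil .$$

Choose an integer $p$ with $\beta(p+1)<p$, and let $Q=2^{\lceil(\log_2m)^p\rceil}$. Then $k=O(\log Q)$, both $L$ and $T$ are $Q^{O(1)}$, and $\log n=O((\log m)^{p+1})$. Framework 1 thus runs in time quasi-polynomial in $m$. For large $m$ we have $14/Q\le2^{-(\log_2n)^\beta}$, and Lemmas 2.2 and 2.6 finish the proof. □

**Remark 2.1.** For $\varepsilon=1/n$ the problem is easy. Let $\hat x$ minimize the convex function $x^\top(A+I)x$ over $x\ge0$, $e^\top x=1$. On this simplex $1/n\le\|x\|^2\le1$. In case (1) the minimum is at most $\varepsilon$, so $\lambda(\hat x)\le-1+n\varepsilon=0$.

The other two parts of the question in [17] have a simpler answer.

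**Theorem 2.3.** *Fix rationals $-1<\sigma<\mu<1$. For rational symmetric matrices with $\|A\|\le1$, it is NP-hard to distinguish the case that $\mu$ is the largest Pareto eigenvalue from the case that all Pareto eigenvalues are at most $\sigma$.*

*Proof.* We reduce from exact cover by 3-sets [7]. Let $N$ be the incidence matrix of an instance with $3r$ elements, and put $Z=(N,\,-e)$. Exact covers correspond to nonzero 0–1 solutions of $Zy=0$, and each such solution has $r+1$ ones. Let

$$A=\begin{pmatrix}\sigma I&0&tZ\\0&\sigma I&-tZ\\tZ^\top&-tZ^\top&\mu I+t\big(ee^\top-(r+1)I\big)\end{pmatrix},$$

where $t>0$ is an inverse polynomial small enough that $\|A\|\le1$.

If $y$ comes from an exact cover and $x=(0,0,y)$, then $Ax-\mu x=(0,0,t(r+1)(e-y))$. Hence $\mu$ is a Pareto eigenvalue.

Conversely, let $x=(p,q,y)$ solve (1.1) with $\lambda>\sigma$. Adding the first two block inequalities gives $(\sigma-\lambda)(p+q)\ge0$. Thus $p=q=0$, $Zy=0$ and $y\ne0$. For $y_i>0$, complementarity gives

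$$\big(\lambda-\mu+t(r+1)\big)y_i=t\,e^\top y>0 .$$

So all positive entries of $y$ are equal. Hence $y$ is a multiple of a 0–1 solution, and $\lambda=\mu$. □

## 3. The symmetric Pareto GEiCP

Let $A$ be symmetric, let $B$ be symmetric positive definite, and let $J\subseteq\{1,\dots,n\}$. The GEiCP [14], [17] asks for $\lambda\in\mathbb R$ and $x\ne0$ such that $y=(A-\lambda B)x$ satisfies

$$x_J\ge0,\qquad y_J\ge0,\qquad y_{J^c}=0,\qquad\langle x_J,y_J\rangle=0 .$$

In this section $\lambda(x)=x^\top Ax/x^\top Bx$, and $\alpha_1\le\dots\le\alpha_n$ are the eigenvalues of the pencil $(A,B)$. A nonzero $x$ with $x_J\ge0$ is called feasible. The least complementarity eigenvalue $\lambda_*$ is the minimum of $\lambda(x)$ over feasible $x$.

**Lemma 3.1.** *Let $B$ have condition number at most $\kappa$, and let $v$ be an eigenvector of the pencil for $\alpha_1$. Let $q$ equal $v_-$ on $J$ and zero elsewhere, and put $p=v+q$. Then some nonzero $x\in\{p,q\}$ is feasible and satisfies*

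$$\lambda(x)\le\frac{\alpha_1+\kappa\alpha_n}{1+\kappa}. \tag{3.1}$$

*Proof.* We have $p_J,q_J\ge0$ and $p^\top q=0$. If $p$ or $q$ vanishes, the claim is clear. Otherwise write $\|x\|_B=(x^\top Bx)^{1/2}$, let $\bar p,\bar q$ be $p,q$ scaled to unit $B$-norm, and put $t=\bar p^\top B\bar q$.

The vectors $\bar p\pm\bar q$ have equal Euclidean norms, so $1+t\le\kappa(1-t)$. This is Wielandt's inequality, and it gives $(1-t)/2\ge1/(1+\kappa)$. Hence

$$\|v\|_B^2=\frac{1-t}2(\|p\|_B+\|q\|_B)^2+\frac{1+t}2(\|p\|_B-\|q\|_B)^2\ge\frac{(\|p\|_B+\|q\|_B)^2}{1+\kappa}.$$

Let $\Delta=\alpha_n-\min(\lambda(p),\lambda(q))$. The triangle inequality for the seminorm of $\alpha_nB-A\succeq0$ yields

$$(\alpha_n-\alpha_1)\|v\|_B^2\le\Delta(\|p\|_B+\|q\|_B)^2\le\Delta(1+\kappa)\|v\|_B^2,$$

which is (3.1). □

Fix rationals $\kappa\ge1$ and $-1\le\mu_1\le\mu_2<1$. An instance of $\operatorname{Gap}_\kappa(\mu_1,\mu_2)$ is a triple $(A,B,J)$ in which $B$ has condition number at most $\kappa$ and $-B\preceq A\preceq B$. The task is to distinguish $\lambda_*\le\mu_1$ from $\lambda_*>\mu_2$. The next theorem classifies all these problems.

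**Theorem 3.1.** *The problem $\operatorname{Gap}_\kappa(\mu_1,\mu_2)$ is solvable in polynomial time if*

$$\mu_1=-1\qquad\text{or}\qquad\mu_2\ge\frac{\mu_1+\kappa}{1+\kappa}.$$

*In all other cases it is NP-hard, even for $J=\{1,\dots,n\}$.*

*Proof.* *Part 1.* If $\mu_1=-1$, we must decide whether the kernel of $A+B\succeq0$ contains a feasible vector. A rank computation decides whether there is one with $x_J=0$. A linear program decides whether there is one with $e^\top x_J=1$.

If $\mu_2\ge(\mu_1+\kappa)/(1+\kappa)$, test whether $A-\mu_1B\succ0$. If so, then $\lambda_*>\mu_1$. If not, then $\alpha_1\le\mu_1$, and Lemma 3.1 gives $\lambda_*\le\mu_2$.

*Part 2.* In the remaining cases choose a rational $\mu_0\in(-1,\mu_1)$ with $\mu_2<(\mu_0+\kappa)/(1+\kappa)$. Let $A_0$ be an instance of Theorem 2.1, and set

$$P=\tfrac12(I-A_0),\qquad A=\mu_0P+\kappa(I-P),\qquad B=P+\kappa(I-P).$$

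Since $0\preceq P\preceq I$, we have $I\preceq B\preceq\kappa I$ and $-B\preceq A\preceq B$. For a unit vector $x$,

$$\lambda(x)=g(x^\top Px),\qquad g(\nu)=\frac{\mu_0\nu+\kappa(1-\nu)}{\nu+\kappa(1-\nu)}.$$

The function $g$ is continuous and decreasing on $[0,1]$, with $g(1)=\mu_0<\mu_1$ and $g(1/2)>\mu_2$. Choose the constant $\varepsilon$ of Theorem 2.1 so that $g(1-\varepsilon/2)\le\mu_1$. Then case (1) gives $\lambda_*\le\mu_1$, and case (2) gives $\lambda_*>\mu_2$. □

**Corollary 3.1.** *Fix a rational $\kappa\ge1$ and $\rho\in(0,1]$. For inputs in which $B$ has condition number at most $\kappa$, consider the task of finding a feasible $x$ with*

$$\alpha_n-\lambda(x)\ge\rho\,(\alpha_n-\lambda_*).$$

*The initial value of Lemma 3.1 achieves $\rho=1/(1+\kappa)$. For $\rho>1/(1+\kappa)$ the task is NP-hard.*

*Proof.* The first claim follows from (3.1) and $\lambda_*\ge\alpha_1$. For the second we may take $\rho$ rational. If $\alpha_n\le1$ and $\lambda_*\le0$, such an $x$ has $\lambda(x)\le1-\rho$. Finding it therefore solves $\operatorname{Gap}_\kappa(0,1-\rho)$, and $1-\rho<\kappa/(1+\kappa)$. □

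## 4. Examples and test problems

The matrices of Framework 1 are too large for floating-point experiments, so the examples below are analytic.

**Example 4.1.** Let

$$A=\frac12\begin{pmatrix}\kappa-1&\kappa+1\\\kappa+1&\kappa-1\end{pmatrix},\qquad B=\frac12\begin{pmatrix}\kappa+1&\kappa-1\\\kappa-1&\kappa+1\end{pmatrix},\qquad J=\{1,2\}.$$

The matrix $B$ has condition number $\kappa$, and $\alpha_1=-1$, $\alpha_2=1$. The minimum $\lambda_*=(\kappa-1)/(\kappa+1)$ is attained at the coordinate vectors, so (3.1) holds with equality. Here the spectral initial value is optimal. Theorem 3.1 shows that in large dimension it is NP-hard to tell instances that behave almost like this one from instances with $\lambda_*$ close to $-1$.

**Example 4.2.** A standard way to bound $\lambda_*(A)$ from below is Parrilo's hierarchy [5], [13]. Its bound of order $r$ is

$$\pi_r(A)=\sup\Big\{t:\ \Big(\sum_iz_i^2\Big)^r\sum_{i,j}(A-tI)_{ij}\,z_i^2z_j^2\ \text{ is a sum of squares}\Big\},$$

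and $\alpha_1\le\pi_r(A)\le\lambda_*(A)$. We obtain hard test problems by applying Framework 1 to the formulas of Grigoriev and Schoenebeck.

Below, the degree of a real function of a Boolean assignment is that of its multilinear representation. The function $v_j$ is the indicator that clause $j$ is violated.

**Lemma 4.1** ([8], [15]). *There is $c_1>0$ with the following property. For infinitely many $m$ there are a formula with $m$ clauses, in which every assignment violates at least $m/9$ clauses, and a linear functional $\widetilde{\mathbb E}$ on the functions of degree at most $D=\lfloor c_1m\rfloor$ such that*

$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}p^2\ge0\quad(\deg p\le D/2),\qquad\widetilde{\mathbb E}(v_jp)=0\quad(\deg p\le D-3,\ \text{all }j).$$

The next result needs no complexity assumption.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there are $\beta>0$ and strictly copositive matrices $A$ of arbitrarily large order $n$ such that $\|A\|\le1$ and $\pi_r(A)\le-1+\varepsilon$ for all $r\le n^\beta$.*

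*Proof.* Apply Framework 1, with $Q=\lceil14/\varepsilon\rceil$ and the complete list, to a formula of Lemma 4.1. The formula is far, so $A$ is strictly copositive. Let $\beta=1/(2k)$. Since $n=m^kQ^L$, for large $m$ the condition $r\le n^\beta$ implies $6k(r+2)\le D$.

Let $U_{jl}$ be the indicator that the assignment restricts to $l$ on clause $j$, and put $u=U/\sqrt m$. Direct substitution gives

$$u^\top u=1-\frac1m\sum_jv_j,\qquad u^\top G_2u=(u^\top u)^2,\qquad u^\top G_1u=\sum_y\frac{d_y}{3m}\Big(1-\frac1{d_y}\sum_{j\ni y}v_j\Big)^2 .$$

Hence $u^\top u$ and $u^\top\widehat Mu/(1+\eta)$ both have the form $1+\sum_jv_jp_j$ with $\deg p_j\le3$. Under $\widetilde{\mathbb E}$, such a factor may be replaced by $1$ whenever the remaining factors have total degree at most $D-6$.

By (2.2) and Lemma 2.3 (a),

$$H\succeq I-\theta(M^{-1})^{\otimes k}\succeq I-\theta\widehat M^{\otimes k}.$$

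The entries of $u^{\otimes k}$ have degree at most $3k$, so

$$\widetilde{\mathbb E}\,(u^{\otimes k})^\top Hu^{\otimes k}\ge1-\theta(1+\eta)^k\ge1-\delta. \tag{4.1}$$

For a block $\mathbf j$ and $\omega\in\{1,\dots,Q\}^L$, define

$$z_{\mathbf j,\omega}=\sum_{\mathbf l:\ \omega_{\mathbf l}=1}(U^{\otimes k})_{\mathbf j,\mathbf l}.$$

These functions have degree at most $3k$ and take only the values $0$ and $1$. With $R=m^kQ^{L-1}$, summation over $\omega$ gives

$$z^\top z=R\,(u^\top u)^k,\qquad\Psi^\top z=\sqrt{R(1-1/Q)}\;u^{\otimes k}.$$

Thus $\widetilde{\mathbb E}\,z^\top z=R$, and (4.1) gives $\widetilde{\mathbb E}\,z^\top Cz\ge R(1-3/Q)$. As in (2.5), $\widetilde{\mathbb E}\,z^\top Az\le R(-1+\varepsilon)$.

Suppose that the polynomial defining $\pi_r(A)$ is a sum of squares for some $t$. Substitute $z$ and use $z_i^2=z_i$. We obtain a sum of squares of functions of degree at most $3k(r+2)\le D/2$. Therefore

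$$0\le\widetilde{\mathbb E}\big[(z^\top z)^r\,z^\top(A-tI)z\big]=R^r\,\widetilde{\mathbb E}\,z^\top(A-tI)z\le R^{r+1}(-1+\varepsilon-t),$$

and $t\le-1+\varepsilon$. □

## 5. Conclusions

Unless P = NP, one ordinary eigenvector already gives the best constant approximation ratio available in polynomial time for the least eigenvalue of the symmetric Pareto EiCP. The ratio is $1/2$, and it is $1/(1+\kappa)$ for the GEiCP. For the largest or a prescribed eigenvalue, even the two ends of the spectral range cannot be told apart. These are worst-case statements about polynomial time. They do not concern the limit of an iteration that runs for an unbounded time, and they are compatible with the good behaviour of random matrices in [11], [17].

Two questions remain. The problem of Theorem 2.1 is easy for $\varepsilon=1/n$ and, under the assumption of Theorem 2.2, hard for $\varepsilon=2^{-(\log_2n)^\beta}$. We do not know its complexity for $\varepsilon=n^{-\beta}$ with $0<\beta<1$. Also, our hard matrices are dense, and the best ratio for the sparse stiffness matrices of contact problems may be larger.
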